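# ON THE UNIVERSALITY OF A MAJORITY NETWORK

Claude

*Autonomous unpublished manuscript*

## 1. Introduction.

A single threshold element can distinguish two classes of binary patterns only when a hyperplane separates them. The main theorem of Horibe [5, Theorem 1] says that a majority vote of such elements can distinguish any two disjoint classes. His proof transfers the patterns from one class to the other one at a time, enlarging the network as it goes.

Shorter proofs are known. The existence of such majorities, or *committees*, goes back to Ablow and Kaylor [1] and was studied further by Mazurov and his school (see [8]). That theory builds committees from pairs of nearly opposite elements, or by sweeping through the patterns in order; Matveev [7] treats the latter method in great generality. The shortest earlier proof known to us is the folklore one by disjunctive normal form, which is written out in §3 for comparison. Its isolation of single vertices is still in use, for example in [4].

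In this paper we give the whole network by one formula. On each pattern all elements but one are exactly tied, whatever the two classes may be, and the remaining element casts the deciding vote. The same formula lowers the bound $2^q-1$ of [5, Theorem 2] to $2q-1$, and it supplies the advance information required by the convergence theorem [5, Theorem 3].

The ingredients are old. Parallel thresholds of alternating orientation are familiar from networks for parity, and the tie is the planar case of Gale's lemma [3] for the vectors $(-1)^j(1,j)$ (see [6, §3.5]). The resulting committee is of the sweeping kind, and the bound $2q-1$ also follows from the folklore proof. What is offered here is the casting vote argument, which we have not seen used for this theorem. The accounts of the older literature are given from memory.

## 2. Notation and definitions.

Let $Q^n=\{0,1\}^n$, $n\ge1$, and let $F^+$ and $F^-$ be subsets of $Q^n$. Their members are called *stimuli*. We write $\pi(A)$ for the cardinality of a set $A$.

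A *neuron* with weight vector $w$ and threshold $\theta$ is the affine function $L(f)=w(f)-\theta$, where $w(f)$ denotes the inner product. A *state* is a list of an odd number $N$ of neurons $L_j$. The condition of [5] that a state answer every stimulus correctly is the following.

(C) *More than half of the values $L_j(f)$ are positive when $f\in F^+$, and more than half are negative when $f\in F^-$.*

## 3. Consistency.

THEOREM 1. *Let $F^+,F^-\subset Q^n$. A state satisfying* (C) *exists if and only if $F^+$ and $F^-$ are disjoint.*

*Proof.* Necessity.

The positive values and the negative values cannot both form a majority at the same $f$.

Sufficiency.

Read $f$ as the binary number $b(f)=f_1+2f_2+\cdots+2^{n-1}f_n$. Put $\varepsilon_j=-\frac12$ if $j\in b(F^-)$, and $\varepsilon_j=\frac12$ otherwise. Take the $2^n+1$ neurons

$$L_j(f)=(-1)^j\,\bigl(b(f)-j\bigr)+\varepsilon_j,\qquad j=0,1,\dots,2^n. \tag{1}$$

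If $b(f)=k$, the sign of $L_j(f)$ is $(-1)^j$ for $j<k$ and $(-1)^{j-1}$ for $j>k$. So the $2^n$ neurons other than $L_k$ vote $+,-,\dots,+,-$ and are tied. The decision falls to $L_k(f)=\varepsilon_k$, which is negative if $f\in F^-$ and positive otherwise, in particular if $f\in F^+$. q.e.d.

For illustration, here are the votes for the exclusive or of two variables, with the casting vote boxed.

| $b(f)$ | $L_0$ | $L_1$ | $L_2$ | $L_3$ | $L_4$ |
|---|---|---|---|---|---|
| 0 | $\boxed{-}$ | $+$ | $-$ | $+$ | $-$ |
| 1 | $+$ | $\boxed{+}$ | $-$ | $+$ | $-$ |
| 2 | $+$ | $-$ | $\boxed{+}$ | $+$ | $-$ |
| 3 | $+$ | $-$ | $+$ | $\boxed{-}$ | $-$ |

Let us compare this with the folklore proof, which has the following steps. Put $p=\pi(F^+)$.

(i) Show that each vertex $a$ of the cube can be cut off from all the others by a neuron, namely $\frac12$ minus the Hamming distance from $a$, which is affine on $Q^n$. Take this neuron for every $a\in F^+$.

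(ii) Adjoin $p-1$ constantly positive neurons, in order to turn the disjunction into a majority.

(iii) Count the positive votes on each class, finding $p$ on $F^+$ and $p-1$ on $F^-$, out of $2p-1$.

(iv) Treat $p=0$ separately.

That proof is already short, so the saving lies in the number of ingredients more than in the number of lines. The proof by (1) needs no separation lemma, no second family of neurons and no exceptional case. It makes one count of votes, and that count does not involve $F^+$ or $F^-$.

It also uses less about the cube, namely only that some linear function is one-to-one on it. Such a function $b$ exists for every finite set $F\subset\mathbf R^n$. Scale $b$ so that its values on $F$ are at least 1 apart, and list them as $t_0<\dots<t_{2m}$, appending one further number at distance at least 1 if $\pi(F)$ is even. With $t_j$ in place of $j$ in $b(f)-j$ and in the condition $j\in b(F^-)$, the same proof applies to every division of $F$ into two classes. Step (i) fails in this generality, since a point may lie in the convex hull of the others.

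## 4. On the size of the network.

When one class is small, most of the neurons (1) cancel in pairs and can be discarded.

THEOREM 2. *If $F^+$ and $F^-$ are disjoint and $q=\min(\pi(F^+),\pi(F^-))\ge1$, then some state with at most $2q-1$ neurons satisfies* (C).

*Proof.* Negating all neurons interchanges the classes, and a substitution $f_i\mapsto1-f_i$ carries neurons into neurons. We may therefore assume that $\pi(F^-)=q$ and $(0,\dots,0)\in F^-$.

Set $L_0$ aside, and group the other neurons (1) into pairs $L_j,L_{j+1}$ with $j$ odd. For such a pair

$$L_j+L_{j+1}=-1+\varepsilon_j+\varepsilon_{j+1}.$$

If neither $j$ nor $j+1$ lies in $b(F^-)$, this sum is zero. The two neurons then always vote oppositely, and we delete them. Since $0\in b(F^-)$, at most $q-1$ pairs remain besides $L_0$. q.e.d.

As $2q-1\le2^q-1$, this contains Theorem 2 of [5]. If $q=0$, one constant neuron suffices.

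## 5. Convergence of learning.

We turn to the training procedure of [5]. Suppose that $F^+$ and $F^-$ are disjoint. Let $G$ consist of the vectors $(f,-1)$ for $f\in F^+$ and $(-f,1)$ for $f\in F^-$, and identify a neuron with the vector $v=(w,\theta)$. Then $v(g)>0$ means that the neuron votes correctly on the stimulus represented by $g$.

Fix a state $(\tilde v^j)$ of $N$ neurons satisfying (C), and put $\tilde I_g=\{j;\ \tilde v^j(g)>0\}$. For a sequence $g_0,g_1,\dots$ in $G$, the procedure is as follows.

(A) *Start with $v_0^j=0$ for all $j$. At time $t$ put $I_t=\{j;\ v_t^j(g_t)>0\}$. If $\pi(I_t)<(N+1)/2$, select any $(N+1)/2-\pi(I_t)$ indices $j$ in $\tilde I_{g_t}\setminus I_t$ and make the corrections $v_{t+1}^j=v_t^j+g_t$. All neurons not selected stay unchanged.*

The selection is possible because $\pi(\tilde I_{g_t})\ge(N+1)/2$. The next theorem is Theorem 3 of [5]. We prove it by the standard argument of decreasing distance for a single perceptron (see [2, Chapter 5]), applied to all neurons together.

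THEOREM 3. *For every sequence $\{g_t\}$ in $G$, the procedure* (A) *makes only finitely many corrections.*

*Proof.* Since $G$ is finite, we may multiply the $\tilde v^j$ by a positive constant so that $\tilde v^j(g)\ge n+1$ whenever $j\in\tilde I_g$. This leaves the sets $\tilde I_g$ unchanged. If neuron $j$ is corrected at time $t$, then $v_t^j(g_t)\le0$ and $\|g_t\|^2\le n+1$, so that

$$\|v_{t+1}^j-\tilde v^j\|^2-\|v_t^j-\tilde v^j\|^2=2v_t^j(g_t)-2\tilde v^j(g_t)+\|g_t\|^2\le-(n+1).$$

Thus each correction lowers the nonnegative quantity $\sum_j\|v_t^j-\tilde v^j\|^2$ by at least $n+1$, and nothing else changes it. q.e.d.

In [5] the sets $\tilde I_g$ are assumed to be known beforehand. For the state (1), which is of course exponentially large, this assumption is no restriction.

COROLLARY. *With $N=2^n+1$ neurons,* (A) *can be carried out given only the current stimulus and its class at each time. If every stimulus is presented infinitely often, a state satisfying* (C) *is reached in finite time and is never left.*

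*Proof.* Take (1) as the fixed state. Let $g$ represent $f$, and put $k=b(f)$. The signs found in the proof of Theorem 1 give

$$\tilde I_g=\begin{cases}\{j<k;\ j\text{ even}\}\cup\{k\}\cup\{j>k;\ j\text{ odd}\}&\text{for } f\in F^+,\\[2pt] \{j<k;\ j\text{ odd}\}\cup\{k\}\cup\{j>k;\ j\text{ even}\}&\text{for } f\in F^-,\end{cases}$$

where $0\le j\le2^n$. These sets depend only on $f$ and its class. By Theorem 3 the state is constant from some time on. Every stimulus is presented after that time and causes no correction, so the final state satisfies (C). q.e.d.
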